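# A transfer principle from Hilbert spaces to Hadamard spaces for iterations of θ-generalized demimetric mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence theorems for fixed point algorithms are usually carried from Hilbert spaces to Hadamard spaces one at a time. We prove that, for Δ-demiclosed θ-generalized demimetric mappings with $0<\theta\le 2$, the passage is automatic. Consider a scheme built from evaluations of the mappings and from convex combinations with arbitrary prescribed coefficients. Assume that it has bounded memory and never repeats an evaluation. If it always converges strongly in $\ell^2$ to the common fixed point nearest to its anchor, then it does so in every Hadamard space. For families of mappings, the hypothesis covers all families that satisfy the demimetric inequality at their common fixed points. A parallel statement gives Δ-convergence of one-step schemes without an anchor. The strong convergence principle fails for every $\theta>2$, and it fails for $\theta=2$ if the memory may grow, however slowly.

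**Keywords:** θ-generalized demimetric mappings, transfer principle, Halpern iteration, martingales, monotone operators, Hadamard spaces

**MSC 2010:** 47H09, 47J25, 53C23, 60G48

## 1 Introduction

Let $X$ be a Hadamard space and let $T:X\to X$ have a nonempty fixed point set $F(T)$. The mapping $T$ is called:

(i) quasi-nonexpansive, if $d(Tx,p)\le d(x,p)$ for all $x\in X$ and $p\in F(T)$;

(ii) θ-generalized demimetric, where $\theta\neq0$, if for all $x\in X$ and $p\in F(T)$,
$$\theta\langle\overrightarrow{xp},\overrightarrow{xTx}\rangle\ge d^2(x,Tx).\tag{1}$$

Class (ii) goes back to Takahashi [1] and to Kawasaki and Takahashi [2] in linear spaces. It was brought to Hadamard spaces by Aremu et al. [3] and by Ogwo, Izuchukwu, Aremu and Mewomo [4]. The value $\theta=2$ gives class (i). Resolvents of monotone operators with a zero have $\theta=1$, and $k$-demicontractive mappings have $\theta=2/(1-k)$.

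In [4], a Halpern-type proximal point algorithm for these mappings is studied in Hadamard spaces. That work belongs to a large literature in which a linear algorithm is rewritten with geodesics and its convergence is proved again. Examples are the Mann and Ishikawa iterations [5], Halpern's iteration [6], and their proximal and alternating variants [7,8]. Khatibzadeh and Mohebbi [9] unified many such results by a sufficient condition on strongly quasi-nonexpansive sequences. Proof mining has supplied quantitative versions [10] and reductions between particular schemes [11]. On the other hand, Lytchak and Petrunin [12] showed that the asymptotic regularity of cyclic projections onto sets with no common point is lost in Hadamard spaces.

These results suggest the following question.

*If an algorithm converges in Hilbert spaces, for whatever reason, must it converge in Hadamard spaces?*

We answer it for Δ-demiclosed demimetric mappings with a common fixed point and for schemes that never repeat an evaluation. The precise setting is given in Definitions 3.1–3.3.

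- If $0<\theta\le2$ and the memory is bounded, the answer is yes (Theorem 3.10). This holds for strong convergence to the projection of the anchor, and for Δ-convergence of one-step schemes without an anchor. No convergence condition is imposed on the coefficients, and no knowledge of the Hilbert space proof is needed.
- For each $\theta>2$, the answer is no, already for a standard parallel algorithm with two mappings (Theorem 3.13(a)).
- For $\theta=2$ and arbitrarily slowly growing memory, the answer is no (Theorem 3.13(b)).

To our knowledge, no implication of this generality was known.

The proof converts a nonconvergent run in a Hadamard space into a nonconvergent run in $\ell^2$. We read the scheme backwards as a random walk; random walks were used for the Mann iteration in [13]. Between evaluations, the walk is a nonlinear martingale in the spirit of [14,15]. Such martingales can drift, as the simple random walk on a regular tree does. Our main tool, Lemma 3.5, bounds the drift when only boundedly many states are available at each time. A second tool, Lemma 3.6, adapts ideas from the decomposition and embedding of minor-free graphs [16,17].

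## 2 Preliminaries

A Hadamard space is a complete CAT(0) space. We write $(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. In a CAT(0) space, every function $d(\cdot,w)$ is convex, and
$$d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+t\,d^2(y,w)-t(1-t)d^2(x,y).\tag{2}$$
The quasilinearization of Berg and Nikolaev [18] is
$$\langle\overrightarrow{ab},\overrightarrow{cw}\rangle=\tfrac12\big(d^2(a,w)+d^2(b,c)-d^2(a,c)-d^2(b,w)\big).$$
Thus, for $\theta>0$, inequality (1) reads
$$d^2(Tx,p)\le d^2(x,p)-\kappa\, d^2(x,Tx),\qquad \kappa=\frac2\theta-1.\tag{3}$$

A bounded sequence Δ-converges to $x$ if $x$ is the asymptotic center of each of its subsequences. In a Hilbert space this is weak convergence. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$.

**Definition 2.1.** A mapping $T$ is *Δ-demiclosed* if $Tx=x$ whenever $\{x_n\}$ Δ-converges to $x$ and $d(x_n,Tx_n)\to0$.

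**Lemma 2.2.** [19, Chapter 3] *Let $X$ be a Hadamard space.*

(a) *Every bounded sequence has a Δ-convergent subsequence.*

(b) *If $\{x_n\}$ Δ-converges to $x$, then $d(x,w)\le\liminf d(x_n,w)$ for all $w\in X$.*

(c) *Let $C\neq\emptyset$. Suppose that $d(x_n,p)$ is nonincreasing for each $p\in C$ and that every Δ-cluster point of $\{x_n\}$ lies in $C$. Then $\{x_n\}$ Δ-converges to a point of $C$.*

**Lemma 2.3.** [20] *Let $a_n\ge0$, $\alpha_n\in(0,1)$, $\sum\alpha_n=\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ whenever $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

**Lemma 2.4.** [21, I.5, II.3.14, II.11]

(a) *Attaching finitely many segments to a CAT(0) space, each by one endpoint, gives a CAT(0) space.*

(b) *The Euclidean cone over a complete metric tree, with metric*
$$d^2((r,a),(r',b))=r^2+r'^2-2rr'\cos\min\{\pi,d(a,b)\},$$
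*is a Hadamard space. The cone over a segment of length less than $\pi$ is a convex flat sector in it.*

## 3 Main results

Let $I=\{1,\dots,N\}$ or $I=\mathbb N$, and let $\theta=(\theta_i)_{i\in I}$ be positive numbers.

**Definition 3.1.** A *θ-system* on a Hadamard space $X$ is a family $(T_i)_{i\in I}$ of Δ-demiclosed self-mappings with $\Gamma:=\bigcap_iF(T_i)\ne\emptyset$, such that $T_i$ satisfies (1) with constant $\theta_i$ for all $x\in X$ and $p\in\Gamma$.

For $N=1$, this is exactly a Δ-demiclosed θ-generalized demimetric mapping. For larger families, (1) is required only at common fixed points. The set $\Gamma$ is closed by Δ-demiclosedness. It is also convex: if $w$ lies on a geodesic with endpoints in $\Gamma$, then (2) and (3) give $(1+\kappa_i)d^2(w,T_iw)\le0$, where $\kappa_i=2/\theta_i-1$.

**Definition 3.2.** A *scheme* assigns to each integer $v\ge2$ one of the following instructions, where $1\le a,b<v$:

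- **(E)** $z_v=T_iz_a$;
- **(M)** $z_v=(1-t)z_a\oplus tz_b$, with $t\in[0,1]$;
- **(H)** $z_v=(1-t)z_a\oplus tu$, with $t\in[0,1)$.

The data $i,a,b,t$ depend only on $v$. We call the indices $v$ *nodes*, and a node of type (E) that uses $T_i$ is an *$i$-node*. A θ-system, an anchor $u$ and a starting point $z_1$ determine a *run* $\{z_v\}$.

The scheme has *memory $m$* if always $a,b\ge v-m$.

Regard $u$, $z_1$ and the results of the instructions (E) as independent symbols. Every $z_v$ then expands as a formal convex combination of these symbols. The scheme is *irredundant* if no $T_i$ is evaluated twice at the same formal combination.

**Definition 3.3.** A scheme *converges strongly in $X$* if $z_v\to P_\Gamma u$ for every θ-system on $X$ and all $u,z_1\in X$.

A *one-step scheme without anchor* is a scheme with no instruction (H), together with *output nodes* $n_1<n_2<\cdots$ such that instructions after $n_k$ refer only to nodes $\ge n_k$. It *Δ-converges in $X$* if $x_k:=z_{n_k}$ Δ-converges to a point of $\Gamma$ for every θ-system on $X$ and every $z_1\in X$.

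**Remark 3.4.**

1. With nondegenerate coefficients, the Mann, Ishikawa, Noor and S-iterations, their Halpern versions, and Algorithm (19) of [4] are irredundant schemes with bounded memory. Bounded delays are allowed too.
2. Suppose that $\theta_i\le2$, that $x_{n+1}$ is computed from $x_n$ and $u$, and that the sum of the anchor weights used in this computation tends to zero. Then $x_n\to P_\Gamma u$ forces all intermediate points to converge to $P_\Gamma u$. So Definition 3.3 agrees with the usual notion.
3. Negative θ must be excluded. On $\mathbb R$, the mapping $Tx=(1+|\theta|)x$ satisfies (1) and has $F(T)=\{0\}$, but every run with $u=z_1=1$ stays in $[1,\infty)$. In particular, the condition $\theta\ne0$ in [4, Theorem 3.7] should read $\theta>0$.

We begin with the martingale inequality.

**Lemma 3.5.** *For every $m\ge0$ there is a constant $C_m$ with the following property. Let $(V_k)$ be a finite Markov chain, not necessarily homogeneous, with $V_0$ deterministic. Let $z$ map its states into a CAT(0) space $Y$, and put $M_k=z(V_k)$. Let $W_k$ be sets of at most $m$ states, empty for large $k$, and let $\tau=\min\{k:V_k\notin W_k\}$. Suppose that*
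$$d(z(w),y)\le\mathbb E[d(M_{k+1},y)\mid V_k=w]\qquad(w\in W_k,\ y\in Y).\tag{4}$$
*Then*
$$\mathbb E\max_{k\le\tau}d^2(M_0,M_k)\le C_m\,\mathbb E\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{k<\tau}d^2(M_k,M_{k+1}).$$

**Proof.** We use induction on $m$, with $C_0=0$. Let $m\ge1$ and $V_0\in W_0$.

*Step 1: two independent copies stay close.* Let $V'$ be an independent copy of $V$, with corresponding $M'$ and $\tau'$. Put
$$\sigma=\tau\wedge\tau',\qquad Z=\max_{k\le\sigma}d(M_k,M'_k).$$
Condition on $V'$. Define $W'_k=W_k\setminus\{V'_k\}$ for $k<\tau'$, and $W'_k=\emptyset$ otherwise. These sets have at most $m-1$ elements.

Call $j$ a meeting time if $j<\sigma$ and $V_j=V'_j$. For such $j$, let $j^+$ be the first $k>j$ with $V_k\notin W'_k$. The intervals $[j,j^+)$ are disjoint and lie in $[0,\tau)$. Let $U$ be the maximum of $d(M_j,M_k)$ over all meeting times $j$ and all $j\le k\le j^+$. Then
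$$U^2\le\sum_{j\text{ meeting time}}\Big(2d^2(M_j,M_{j+1})+2\max_{j+1\le k\le j^+}d^2(M_{j+1},M_k)\Big).$$
The Markov property at time $j+1$ and the induction hypothesis give
$$\mathbb E U^2\le2(1+C_{m-1})\,\mathbb E\,\mathcal E.$$

Define $U'$ by exchanging the two copies. If $1\le k\le\sigma$ and $j$ is the last meeting time before $k$, then $k\le j^+$, for both copies. Hence $Z\le U+U'$, and
$$\mathbb EZ^2\le8(1+C_{m-1})\,\mathbb E\,\mathcal E.\tag{5}$$

*Step 2: a special case.* Suppose that $W_h=\emptyset$ and $\mathbb P(\tau<h)\le1/4$ for some $h$. Put $D'=\max_{k\le\tau'}d(M'_0,M'_k)$. Condition on $V'$ and take $k\le\tau'$, so that $k\le h$. Optional stopping in (4), with $y=M'_k$, gives
$$d(M_0,M'_k)\le\mathbb E[d(M_{k\wedge\tau},M'_k)\mid V']\le\mathbb E[Z\mid V']+2D'\,\mathbb P(\tau<k).$$
Here we used that $d(M_\tau,M'_k)\le Z+d(M'_\tau,M'_k)\le Z+2D'$ on $\{\tau<k\}$. It follows that $D'\le2\,\mathbb E[Z\mid V']$. By (5), the lemma holds in this case with constant $32(1+C_{m-1})$.

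*Step 3: the general case.* Let $h$ be the least integer with $\mathbb P(\tau\le h)>1/4$, and call $[0,h\wedge\tau]$ the first epoch. Step 2 applies to it, after $W_k$ is replaced by $\emptyset$ for $k\ge h$. If $\tau>h$, repeat the construction from the state reached at time $h$, and so on.

Let $J$ be the number of epochs, and let $D_l$ be the largest distance from the initial position of epoch $l$ during that epoch. Given the past, each epoch is the last with probability at least $1/4$. So, on $\{J\ge l\}$, the conditional expectation of $(J-l+1)^2$ at the end of epoch $l$ is at most $37$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\Big(\sum_{l\le J}D_l\Big)^2\le2\,\mathbb E\sum_{l\le J}(J-l+1)^2D_l^2\le74\,\mathbb E\sum_{l\le J}D_l^2\le74\cdot32(1+C_{m-1})\,\mathbb E\,\mathcal E.\qquad\square$$

Call a finite set $P\subset\mathbb N$ *$m$-connected* if its consecutive elements differ by at most $m$. Write $\operatorname{diam}z(P)$ for the diameter of $\{z_v:v\in P\}$.

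**Lemma 3.6.** *Let $\{z_v\}_{v\ge1}$ be a sequence in a metric space, and let $m\ge1$ and $\delta>0$. There are unit vectors $c_v\in\ell^2$ with nonnegative mutual inner products such that:*

(a) *$\|c_v-c_w\|\le 6\sqrt{12m}\,\delta^{-1}\operatorname{diam}z(P)$ whenever $P$ is $m$-connected and $v,w\in P$;*

(b) *$c_v\perp c_w$ whenever $d(z_v,z_w)\ge\delta$.*

**Proof.** It suffices to treat the indices $1,\dots,n$. The conclusions are closed conditions on the Gram matrix, so the infinite case follows by a diagonal argument.

Let $\rho(v,w)$ be the minimum of $\operatorname{diam}z(P)$ over the $m$-connected sets $P\subset\{1,\dots,n\}$ containing $v$ and $w$. This is a pseudometric, and $\rho(v,w)\ge d(z_v,z_w)$. Put $r=\delta/6$ and $B_w=\{v:\rho(v,w)<r\}$. Each $B_w$ is a union of $m$-connected sets containing $w$, so it is $m$-connected. Define the integer interval
$$K_w=[\min B_w-m+1,\ \max B_w].$$
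For each $k\in K_w$, the set $B_w$ meets $\{k,\dots,k+m-1\}$.

We label the indices in rounds. In each round, choose among the unlabelled indices a set of *leaders*, of minimum cardinality, whose intervals cover the intervals of all unlabelled indices. Give each unlabelled $w$ whose ball meets the ball of one of these leaders the name $l(w)$ of such a leader.

All indices are labelled after $m$ rounds. Indeed, suppose that $w$ is not, and take $k\in K_w$. Each round has a leader whose interval contains $k$. The balls of these $m$ leaders and $B_w$ are pairwise disjoint. They all meet $\{k,\dots,k+m-1\}$, which is impossible.

Next, fix $v$ and a round. The interval of an index still unlabelled at the start of that round meets at most three intervals of the round's leaders. If it met four, it could replace the two middle ones, contrary to minimality. The intervals $K_w$ of the unlabelled $w$ with $v\in B_w$ all contain $v$, so two of them cover the rest. These indices $w$ therefore receive at most six labels in this round. Altogether, $\{l(w):v\in B_w\}$ has at most $6m$ elements.

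For each label $l$, put
$$\psi_l(v)=\max_{w:\,l(w)=l}\big(1-\rho(v,w)/r\big)_+ .$$
The vector $\psi(v)=(\psi_l(v))_l$ has at most $6m$ nonzero coordinates, and one of them equals $1$. Hence
$$\|\psi(v)-\psi(w)\|\le\sqrt{12m}\,\rho(v,w)/r.$$
Also, $\psi_l(v)>0$ implies $d(z_v,z_l)<3r$. So $\psi(v)$ and $\psi(w)$ have disjoint supports when $d(z_v,z_w)\ge\delta$. Normalization is nonexpansive outside the open unit ball, and we take $c_v=\psi(v)/\|\psi(v)\|$. □

From now until the end of the proof of Theorem 3.10, fix an irredundant scheme with memory $m$, and assume that $0<\theta_i\le2$. Put $s_i=\theta_i/2$, so that $\kappa_i=(1-s_i)/s_i\ge0$. Add a node $0$ with $z_0=u$. If there is no anchor, take $u=z_1$.

The *backward walk* moves on the nodes as follows.

- From a node of type (M), it moves to $a$ or $b$ with probabilities $1-t$ and $t$.
- From a node of type (H), it moves to $a$ or $0$ with probabilities $1-t$ and $t$.
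- From an $i$-node, it moves to $a$. With probability $s_i$, this step is declared a *break*.

Given a level $n\ge1$, we stop the walk at its first node $\omega\le n$. It is *absorbed* if $\omega=0$. We write $\mathbb P_v$ and $\mathbb E_v$ for the walk started at $v$.

The breaks cut the walk into *segments*: a break from $w$ to $a$ ends one segment at $w$ and begins the next at $a$. For a given run, put
$$S=\sum_{\text{segments }P}\big(\operatorname{diam}z(P)\big)^2.$$

**Lemma 3.7.** *Consider a run in a Hadamard space $X$. Let $p\in\Gamma$, $\varphi_v=d^2(z_v,p)$ and $R^2=\max\{\varphi_0,\varphi_1\}$. Then $\varphi_v\le R^2$ for all $v$. For every starting node and every level,*
$$\mathbb E_vS\le4C_m(\mathbb E_v\varphi_\omega-\varphi_v)\le S_0:=4C_mR^2.$$

**Proof.** Define $\ell_w=t(1-t)d^2(z_a,z_b)$ at nodes of type (M) or (H), with $b=0$ in the second case. Define $\ell_w=\kappa_id^2(z_a,z_w)$ at $i$-nodes. By (2) and (3), $\varphi_w+\ell_w$ is at most the expected value of $\varphi$ after one step from $w$. Hence $\varphi_v\le R^2$, and the expected sum of $\ell_w$ over the steps of the walk is at most $\mathbb E_v\varphi_\omega-\varphi_v$.

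For each $i$-node $w\le v$, attach to $X$ at $z_w$ a segment of length $\kappa_id(z_a,z_w)$, with free endpoint $q_w$. In the enlarged CAT(0) space,
$$z_w=(1-s_i)z_a\oplus s_iq_w.$$
Let a segment of the walk that ends by a break at $w$ take a final step to $q_w$. Then every step within a segment satisfies (4), and the expected squared length of a step from $w$ is exactly $\ell_w$.

For a segment beginning at $w$, let $V_k$ be its first state that is either one of the new endpoints or a node $\le w-k$. Apply Lemma 3.5 with
$$W_k=\{w-k-m+1,\dots,w-k\}\cap(n,\infty).$$
The diameter of a segment is at most twice its largest distance from its initial point. Summing over the segments by the Markov property proves the claim. □

The next lemma is the only place where irredundancy is used.

**Lemma 3.8.** *Let $H$ be a separable infinite-dimensional Hilbert space. Let $e,y_1\in H$ be unit vectors with $y_1\notin\mathbb Re$, and let $i_0\in I$. To each node $v$ of type (E), assign a linear operator $Q_v$ with $\|Q_v\|\le1$. Assume the following condition.*

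**(Q)** *If $v_k\to\infty$ are $i$-nodes for a fixed $i$, $w_k\rightharpoonup w$ and $w_k-Q_{v_k}w_k\to0$, then $w\in\mathbb Re$. If moreover $i=i_0$, then $w=0$.*

*Define $\{y_v\}$ by the scheme with anchor $y_0=e$, using $y_v=(1-s_i)y_a+s_iQ_vy_a$ at $i$-nodes.*

(a) *If the scheme converges strongly in $\ell^2$, then $y_v\to0$.*

(b) *If it is a one-step scheme without anchor that Δ-converges in $\ell^2$, then $y_{n_k}\rightharpoonup0$.*

**Proof.** Fix $\eta>0$ and choose $\eta_v\in(0,1)$ with $\sum\eta_v\le\eta$. Define $\tilde y_v$ like $y_v$, except that at $i$-nodes we put
$$\tilde y_v=(1-s_i)\tilde y_a+s_i\big[(1-\eta_v)Q_v\tilde y_a+\eta_v\|\tilde y_a\|h_v\big].$$
Here $h_v$ is a unit vector orthogonal to $e,\tilde y_1,\dots,\tilde y_{v-1}$ and $Q_v\tilde y_a$. By induction, $\|\tilde y_v\|\le1$ and $\|\tilde y_v-y_v\|\le2\eta$.

A second induction shows that $e$, $\tilde y_1$ and the values at the nodes of type (E) are linearly independent, and that $\tilde y_v\notin\mathbb Re$ for $v\ge1$. For the last assertion, note that the formal weight of $e$ is always less than $1$. By irredundancy, different $i$-nodes have different *inputs* $\tilde y_a$.

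We may therefore define $T_i\tilde y_a=\tilde y_v$ at the inputs of the $i$-nodes. At all other points, put
$$T_{i_0}y=(1-s_{i_0})y,\qquad T_iy=(1-s_i)y+s_i\langle y,e\rangle e\quad(i\ne i_0).$$
Then $F(T_{i_0})=\{0\}$ and $F(T_i)=\mathbb Re$ for $i\ne i_0$, so $\Gamma=\{0\}$. In every case, $T_iy=(1-s_i)y+s_iq$ for some $q$ with $\|q\|\le\|y\|$. Thus
$$\|T_iy\|^2\le\|y\|^2-s_i(1-s_i)\|y-q\|^2=\|y\|^2-\kappa_i\|y-T_iy\|^2.$$

To check demiclosedness, let $w_k\rightharpoonup w$ and $w_k-T_iw_k\to0$. After passing to a subsequence, either $\{w_k\}$ is constant, or no $w_k$ is an input, or the $w_k$ are inputs of $i$-nodes $v_k\to\infty$. In the first two cases, $w\in F(T_i)$ directly from the definition. In the third case, $w_k-Q_{v_k}w_k\to0$, and (Q) gives the same conclusion.

So $\{\tilde y_v\}$ is a run of a θ-system with $\Gamma=\{0\}$. Apply the convergence hypothesis to this run and let $\eta\to0$. □

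We now construct the operators $Q_v$ from a run $\{z_v\}$ in a Hadamard space. For $i\in I$ and $\delta>0$, put
$$G_{i,\delta}=\{z_v: v\text{ is an }i\text{-node with }d(z_a,z_v)<\delta\}.$$
The distance to the empty set is understood to be $\infty$. By Δ-demiclosedness, the following holds.

**(G)** If $w_k$ are nodes with $d(z_{w_k},G_{i,1/k})<1/k$ for all $i\in I$ with $i\le k$, then every Δ-cluster point of $\{z_{w_k}\}$ lies in $\Gamma$.

Fix $i_0$ and $\delta$, and set
$$f_v=\min\{1,\ d(z_v,G_{i_0,\delta})/\delta\}.$$
Take $c_v$ from Lemma 3.6 and a number $\varepsilon\in(0,1]$. Take also unit vectors $\gamma_v\in\ell^2$ with nonnegative coordinates such that $\gamma_v\rightharpoonup0$. In the Hilbert space $H=\mathbb Re\oplus\big((\mathbb R\oplus\ell^2)\otimes\ell^2\big)$, define for $v\ge1$
$$\zeta_v=\frac{(1,\varepsilon c_v)}{\sqrt{1+\varepsilon^2}}\otimes\gamma_v,\qquad \xi_v=\frac{\varepsilon f_ve+\zeta_v}{\sqrt{1+\varepsilon^2f_v^2}}.$$
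At a node $v$ of type (E) that refers to $a$, put
$$Q_vy=\langle y,\xi_a\rangle\xi_v.\tag{6}$$

**Lemma 3.9.** *The unit vectors $\xi_v$ have nonnegative mutual inner products, and $\langle\xi_v,e\rangle\ge\varepsilon f_v/\sqrt2$. If $v$ and $w$ lie in an $m$-connected set $P$, then*
$$\|\xi_v-\xi_w\|\le\varepsilon L\operatorname{diam}z(P)+\|\gamma_v-\gamma_w\|,\qquad L=(1+6\sqrt{12m})/\delta.\tag{7}$$
*The operators (6) satisfy* (Q).

**Proof.** The first assertions follow from Lemma 3.6, because normalization is nonexpansive outside the open unit ball.

In the situation of (Q), let $a_k$ be the node to which $v_k$ refers. Then $w_k=\lambda_k\xi_{v_k}+o(1)$, where $\lambda_k=\langle w_k,\xi_{a_k}\rangle$. Since $\zeta_v\rightharpoonup0$, we get $w\in\mathbb Re$.

Now let $i=i_0$. Passing to a subsequence, we have one of two cases.

If $d(z_{a_k},z_{v_k})<\delta$ for all $k$, then $f_{v_k}=0$. So $\langle w,e\rangle=0$, and hence $w=0$.

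If $d(z_{a_k},z_{v_k})\ge\delta$ for all $k$, then $c_{a_k}\perp c_{v_k}$. Consequently,
$$\langle\xi_{a_k},\xi_{v_k}\rangle\le1-\frac{\varepsilon^2}{2(1+\varepsilon^2)}.$$
But $\lambda_k=\lambda_k\langle\xi_{v_k},\xi_{a_k}\rangle+o(1)$. Hence $\lambda_k\to0$, and again $w=0$. □

Suppose that (6) is used at all nodes of type (E) above the stopping level. If the breaks occur at $w_1>\dots>w_j$, induction on $v$ gives $y_v=\mathbb E_v[Q_{w_1}\cdots Q_{w_j}y_\omega]$. Let $b_*$ be the first node of the last segment. Let $\Pi$ be the product of $\langle\xi_{\rm first},\xi_{\rm last}\rangle$ over all the other segments. Then
$$\langle y_v,\xi_v\rangle=\mathbb E_v\big[\Pi\,\langle y_\omega,\xi_{b_*}\rangle\big],\tag{8}$$
and
$$0\le\Pi\le1,\qquad \Pi\ge1-\tfrac12\sum\|\xi_{\rm first}-\xi_{\rm last}\|^2,\tag{9}$$
where the sum runs over the same segments.

**Theorem 3.10.** *Let $0<\theta_i\le2$ for all $i\in I$, and consider an irredundant scheme with bounded memory.*

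(a) *If the scheme converges strongly in $\ell^2$, then it converges strongly in every Hadamard space.*

(b) *If it is a one-step scheme without anchor and Δ-converges in $\ell^2$, then it Δ-converges in every Hadamard space.*

**Proof of (a).** Fix a run in a Hadamard space, and take $p=P_\Gamma u$ in Lemma 3.7.

*Step 1. For each level $n$, $\mathbb P_v(\omega\ne0)\to0$ as $v\to\infty$.*

Apply the hypothesis to the identity mappings on $\ell^2$. For them, $z_v-u=\pi_v(z_1-u)$, where $\pi_v$ is the probability that the walk from $v$ reaches node $1$. Thus $\pi_v\to0$. Each $\pi_w$ with $w\ge1$ is positive, since $t<1$ in (H). Hence
$$\mathbb P_v(\omega\neq0)\le\frac{\pi_v}{\min_{1\le w\le n}\pi_w}\to0.$$

*Step 2.* Fix $i_0$ and $\delta$. For the level $n$, let $A_n$ be the event that the walk is absorbed and $f_{b_*}\ge1/2$. *We claim that $\beta(n):=\sup_{v>n}\mathbb P_v(A_n)\to0$.*

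Suppose not. Then there are $\eta>0$ and integers $\nu_1<v_1<\nu_2<v_2<\cdots$ with $\mathbb P_{v_r}(A_{\nu_r})\ge\eta$. Put $v_0=0$, and let $\gamma_v$ be the $r$-th basis vector for $v_{r-1}<v\le v_r$. Choose $\varepsilon\in(0,1]$ with $2\varepsilon^2L^2S_0\le\eta$. Use (6) at every node of type (E), with any unit vector $y_1\notin\mathbb Re$. Lemmas 3.8 and 3.9 give $y_v\to0$.

Start the walk at $v_r$ and stop it at level $\nu_r$. Every segment ending in a break is $m$-connected, and $\gamma$ is constant on it. So (7) and (9) give
$$\Pi\ge1-\varepsilon^2L^2S/2.$$
By Lemma 3.7 and Markov's inequality, $\Pi\ge1/2$ with probability at least $1-\eta/2$.

When the walk is absorbed, $\langle y_\omega,\xi_{b_*}\rangle=\langle e,\xi_{b_*}\rangle\ge0$. On $A_{\nu_r}$, this number is at least $\varepsilon/3$. Therefore (8) yields
$$\|y_{v_r}\|\ge\frac{\eta\varepsilon}{12}-\max_{\nu_r-m<w\le \nu_r}\|y_w\|$$
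for large $r$. This contradicts $y_v\to0$.

*Step 3.* Let $B_n^{i_0,\delta}$ be the event that the walk, stopped at level $n$, is absorbed by a step from a node $w$ with $f_w=1$. *We claim that*
$$\sup_{v>n}\mathbb P_v(B_n^{i_0,\delta})\le(1+4S_0/\delta^2)\,\beta(n).\tag{10}$$

In each segment that begins with $f<1/2$, mark the first node above level $n$ with $f=1$, if there is one. A marked segment has $z$-diameter at least $\delta/2$. So the expected number of marks is at most $4S_0/\delta^2$.

From a marked node $w$, the probability of being absorbed before the next break is at most $\mathbb P_w(A_n)\le\beta(n)$. On $B_n^{i_0,\delta}\setminus A_n$, this happens after some mark. The strong Markov property gives (10).

*Step 4.* Let $\eta>0$. There is a $k$ such that, for all nodes $w$,
$$d(z_w,G_{i,1/k})<1/k\ \text{ for all }i\le k\quad\Longrightarrow\quad d^2(u,z_w)\ge d^2(u,p)-\eta.\tag{11}$$
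Otherwise, (G) and Lemma 2.2(a),(b) would produce a point of $\Gamma$ nearer to $u$ than $p$.

At a node $w$ of type (H), we have $d(u,z_w)=(1-t)d(u,z_a)$. So (2) gives
$$\varphi_w\le(1-t)\varphi_a+t\big(d^2(u,p)-d^2(u,z_w)\big).$$
At every other node $w\ge2$, $\varphi_w$ is at most the expected value of $\varphi$ after one step. Iterating these inequalities and using (11), we obtain
$$\varphi_v\le R^2\,\mathbb P_v(\omega\ne0)+\eta+d^2(u,p)\sum_{i\in I,\ i\le k}\mathbb P_v(B_n^{i,1/k}).$$
Let $v\to\infty$, then $n\to\infty$, and then $\eta\to0$. By Steps 1–3, $z_v\to p$. □

**Proof of (b).** Fix a run in a Hadamard space and a point $p\in\Gamma$. The walk visits every output node below its starting node. By Lemma 3.7, $d(x_k,p)$ is nonincreasing. Moreover, for the walk from $n_l$ stopped at $n_k$, where $l>k$,
$$\mathbb ES\le\Delta_k:=4C_m\Big(d^2(x_k,p)-\lim_jd^2(x_j,p)\Big),\qquad \Delta_k\to0.$$

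*Step 1. For each $k$, the probability that the walk from $n_l$ reaches $n_k$ without a break tends to zero as $l\to\infty$.*

Apply Lemma 3.8(b) with $Q_v$ equal to the identity for $v\le n_k$ and $Q_v=0$ for $v>n_k$. Then $y_{n_l}$ equals $y_1$ multiplied by this probability.

*Step 2. For all $i_0$ and $\delta$, we have $f_{n_l}<1$ for large $l$.*

Take $\varepsilon=1$. Choose $k$ and $\eta>0$ such that
$$\eta+2\eta^2+L^2\Delta_k\le1/32.$$
By Step 1, there are output nodes $n_k=t_0<t_1<\cdots$ such that the walk goes from $t_{j+1}$ to $t_j$ without a break with probability at most $\eta2^{-j-1}$.

Let $\gamma:[0,\infty)\to\ell^2$ be the unit-speed curve that joins consecutive basis vectors by quarter circles. Put
$$\gamma_v=\gamma\Big(\eta\sum_{q=1}^j\frac1q\Big)\quad\text{for }t_j\le v<t_{j+1},$$
and $\gamma_v=\gamma(0)$ for $v<t_0$. Then $\gamma_v\rightharpoonup0$.

Let $Q_v$ be the identity for $v\le n_k$, use (6) for $v>n_k$, and take $y_1=\xi_{n_k}$. Then $y_{n_k}=\xi_{n_k}$. Lemmas 3.8 and 3.9 give $y_{n_l}\rightharpoonup0$.

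Start the walk at $v=n_l>n_k$ and stop it at $n_k$. By (8), $\langle y_v,\xi_v\rangle$ is the expected product of $\langle\xi_{\rm first},\xi_{\rm last}\rangle$ over all segments.

With probability at least $1-\eta$, there is a break in every stretch from $t_{j+1}$ to $t_j$ that the walk crosses completely. On this event, each segment meets at most two of the intervals $[t_j,t_{j+1})$, and these are consecutive. Hence
$$\sum\|\gamma_{\rm first}-\gamma_{\rm last}\|^2\le\eta^2\sum_{q\ge1} q^{-2}\le2\eta^2.$$
Using (7) and the estimate (9) for this product, we get
$$\langle y_v,\xi_v\rangle\ge1-\eta-2\eta^2-L^2\Delta_k\ge1-\tfrac1{32}.$$
Since $\|y_v\|\le1$, it follows that $\|y_v-\xi_v\|\le1/4$. Thus $\langle y_v,e\rangle\ge f_v/\sqrt2-1/4$. The left side tends to zero along the outputs, which proves the claim.

By Step 2 and (G), every Δ-cluster point of $\{x_k\}$ lies in $\Gamma$. Lemma 2.2(c) completes the proof. □

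To illustrate the theorem and show its limits, we use two standard Hilbert space algorithms. The first is of the type studied in [22,23], and the second is a Halpern version of the parallel algorithm in [24]. We include the short proof.

**Proposition 3.11.** *In a Hilbert space, let $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n$, where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Assume one of the following.*

(i) *$T$ is demiclosed and quasi-nonexpansive, $\Gamma=F(T)$, $k_n\ge2$, and $y_n=k_n^{-1}\sum_{j=1}^{k_n}T^jx_n$.*

(ii) *$(T_1,T_2)$ is a $(\theta,\theta)$-system with $\theta>2$, $k=1-2/\theta<\mu<1$, and $y_n=\mu x_n+(1-\mu)(T_1x_n+T_2x_n)/2$.*

*Then $x_n\to p=P_\Gamma u$. So do the points at which the mappings are evaluated, their images, and all convex combinations of these points from the same iteration.*

**Proof.** In both cases, $\|y_n-p\|^2\le\|x_n-p\|^2-\ell_n$, where, respectively,
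$$\ell_n=\frac1{k_n}\sum_{j=1}^{k_n}\|T^jx_n-y_n\|^2,\qquad \ell_n=\frac{(1-\mu)(\mu-k)}2\sum_{i=1}^2\|x_n-T_ix_n\|^2.$$
In particular, the sequences are bounded.

Along any subsequence on which $\ell_n\to0$, the weak cluster points of $\{y_n\}$ lie in $\Gamma$. In case (ii), this is immediate from demiclosedness. In case (i), it holds because some $j<k_n$ satisfies
$$\|T^jx_n-y_n\|^2+\|T^{j+1}x_n-y_n\|^2\le4\ell_n.$$

Put $a_n=\|x_n-p\|^2$ and $b_n=\|u-p\|^2-(1-\alpha_n)\|u-y_n\|^2$. Then
$$a_{n+1}\le(1-\alpha_n)(a_n-\ell_n)+\alpha_nb_n.$$
If $\liminf(a_{n+1}-a_n)\ge0$ along a subsequence, then $\ell_n\to0$ along it. Weak lower semicontinuity of the norm then gives $\limsup b_n\le0$ along it. By Lemma 2.3, $x_n\to p$. The last assertion follows from (3) in case (i), and from $\|x-T_ix\|\le\theta\|x-p\|$ in case (ii). □

**Corollary 3.12.** *Let $T$ be a Δ-demiclosed quasi-nonexpansive mapping on a Hadamard space. Let $\alpha_n$ be as in Proposition 3.11, and let $k_n\ge2$ be arbitrary integers. Define*
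$$M_{n,1}=Tx_n,\qquad M_{n,j}=\Big(1-\frac1j\Big)M_{n,j-1}\oplus\frac1jT^jx_n,\qquad x_{n+1}=\alpha_nu\oplus(1-\alpha_n)M_{n,k_n}.$$
*Then $x_n\to P_{F(T)}u$.*

**Proof.** Compute the iterates $T^jx_n$ and the means $M_{n,j}$ alternately. This is an irredundant scheme with memory $2$. In $\ell^2$ it is the algorithm of Proposition 3.11(i), so Theorem 3.10(a) applies. □

Part (b) of the next theorem shows that the same arithmetic mean, computed in a different order, can lead to a wrong limit.

**Theorem 3.13.**

(a) *For every $\theta>2$, there is $\mu\in(0,1)$ such that the irredundant scheme*
$$x_{n+1}=\frac1{n+1}u\oplus\frac n{n+1}\Big[\mu x_n\oplus(1-\mu)\big(\tfrac12T_1x_n\oplus\tfrac12T_2x_n\big)\Big],$$
*which has memory $4$, converges strongly in $\ell^2$ for $(\theta,\theta)$-systems but has an unbounded run in some Hadamard space.*

(b) *Let $m_v\to\infty$ be nondecreasing. There is an irredundant scheme for one mapping with $\theta=2$ in which $a,b\ge v-m_v$ for all large $v$, with the following property. It converges strongly in $\ell^2$, but in some Hadamard space it has a run whose iterates converge to a point that is not fixed.*

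**Proof.** In both examples, $X$ is the cone over a tree. We write $o$ for its apex and $|x|=d(x,o)$. Our mappings fix $o$ and satisfy $d(x,Tx)\ge c|x|$ for some $c>0$. They are therefore Δ-demiclosed, and $o$ is their only fixed point.

(a) Put $k=1-2/\theta$. Choose $\mu\in(k,1)$ and $k'$ with
$$\frac{\mu}{1+\mu}<k'<k.$$
Convergence in $\ell^2$ follows from Proposition 3.11(ii).

For small $\varepsilon>0$, define $\varrho>1$ by $\varrho^2=1+k'(1+\mu)^2\varepsilon^2$. In the plane with polar coordinates, let $x=(1,0)$ and $w=(\varrho\cos\mu\varepsilon,\ \varepsilon)$. Let $(\Lambda,h)$ be the point $\mu x+(1-\mu)w$. Then $0<h<\varepsilon$, and
$$\Lambda^2=\mu+(1-\mu)|w|^2-\mu(1-\mu)|x-w|^2=1+(1-\mu^2)\big(k'(1+\mu)-\mu\big)\varepsilon^2+O(\varepsilon^4).$$
So $\Lambda>1$ for small $\varepsilon$.

Form a tree from $\mathbb R$ by attaching two segments of length $\mu\varepsilon$ at each point $jh+\varepsilon$, $j\in\mathbb Z$. Call their free ends $b_{j,1}$ and $b_{j,2}$. On the cone, define
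$$T_i(r,jh)=(\varrho r,b_{j,i}),$$
and send all other points to $o$.

For $x=(r,jh)$, we have $d^2(x,T_ix)=r^2\big((1+\mu)^2\varepsilon^2+O(\varepsilon^4)\big)$. Since $k'<k$, this gives
$$|T_ix|^2\le|x|^2+k\,d^2(x,T_ix)$$
for small $\varepsilon$. At the other points, this inequality is trivial. Thus both mappings are θ-generalized demimetric.

The midpoint of $T_1x$ and $T_2x$ is $(r\varrho\cos\mu\varepsilon,\ jh+\varepsilon)$. So the bracket in the scheme sends $(r,jh)$ to $(\Lambda r,(j+1)h)$. With $u=o$ and $x_1=(1,0)$, we get $|x_n|=\Lambda^{n-1}/n\to\infty$.

(b) Choose nondecreasing integers $D_n\to\infty$ with $2\le D_n\le n+1$, and with $2^{D_n+1}\le m_n$ for large $n$. Put $\alpha_n=D_n^{-1/2}$, so that $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

In iteration $n$, compute $T^jx_n$ for $1\le j\le2^{D_n}$. Place these points at the leaves of a complete binary tree, with odd $j$ in the left half and even $j$ in the right half. Take midpoints up to the root, obtaining a point $y_n$, and set $x_{n+1}=\alpha_nu\oplus(1-\alpha_n)y_n$. This iteration has $2^{D_n+1}$ instructions, so the memory bound holds. The scheme converges strongly in $\ell^2$ by Proposition 3.11(i).

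For each $n$, take a complete binary tree of depth $D_n$ with edges of length $h_n/D_n$, where $h_n\in[1/2,1]$. Number its leaves $b_{n,j}$ as above. Identify all the roots with a single point $*$, and let $X$ be the cone over the resulting tree. Define
$$r_1=1,\qquad r_{n+1}=\alpha_n+(1-\alpha_n)\,r_n\cos^{D_n}(h_n/D_n).$$
We choose the $h_n$ successively so that the $r_n$ are distinct. Put
$$T(r_n,*)=(r_n,b_{n,1}),\qquad T(r_n,b_{n,j})=(r_n,b_{n,j+1})\quad(j<2^{D_n}),$$
and send all other points to $o$. Then $|Tx|\le|x|$. Every point not sent to $o$ is turned through an angle between $1/2$ and $2$. So $T$ is quasi-nonexpansive and satisfies $d(x,Tx)\ge c|x|$.

Take $u=x_1=(1,*)$. Each level of midpoints multiplies the radius by $\cos(h_n/D_n)$, and hence $x_n=(r_n,*)$. Since
$$1-\cos^{D_n}(h_n/D_n)\le\frac1{2D_n}=\frac{\alpha_n^2}2,$$
we have $0\le1-r_{n+1}\le(1-\alpha_n)(1-r_n)+\alpha_n^2/2$. By Lemma 2.3, $r_n\to1$. Thus $x_n\to u$, and $u\notin F(T)$. □

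## 4 Application to some optimization problems

Let $X^*$ be the dual of a Hadamard space $X$ in the sense of [25]. Let $A:X\to2^{X^*}$ be monotone and satisfy the range condition, which means that its resolvents $J^A_\lambda$ are defined on all of $X$. By [26] (see also [4, Lemmas 2.7, 2.9 and 2.10]), each $J^A_\lambda$ is nonexpansive and Δ-demiclosed, its fixed point set is $A^{-1}(\mathbf0)$, and it satisfies (3) with $\theta=1$. Moreover,
$$d(x,J_\lambda^Ax)\le2\,d(x,J^A_{\lambda'}x)\qquad(0<\lambda\le\lambda').\tag{12}$$

### 4.1 Monotone inclusion problem

**Theorem 4.1.** *Let $0<\theta\le2$. Suppose that an irredundant scheme with bounded memory, for $N+1$ mappings, converges strongly in $\ell^2$ for $(1,\dots,1,\theta)$-systems.*

*Let $A_1,\dots,A_N$ be monotone operators on a Hadamard space that satisfy the range condition. Let $T$ be a Δ-demiclosed θ-generalized demimetric mapping, and assume that*
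$$\Gamma=F(T)\cap\bigcap_{i=1}^NA_i^{-1}(\mathbf0)\ne\emptyset.$$
*Run the scheme with $T_{N+1}=T$, using $J^{A_i}_{\lambda_v}$ at each $i$-node $v$ with $i\le N$, where $\inf_v\lambda_v>0$. Then $z_v\to P_\Gamma u$.*

**Proof.** The proof of Theorem 3.10(a) uses the mappings on $X$ only through inequality (3) at the nodes of the run and through property (G). Inequality (3) holds at each node. Property (G) follows from (12) with $\lambda=\inf_v\lambda_v$, together with the Δ-demiclosedness of $J_\lambda^{A_i}$ and $T$. □

The step sizes may thus vary, although the hypothesis concerns fixed mappings only. A θ-generalized demimetric mapping with $\theta>2$ can be included through the relaxation used in [4], provided that it is Δ-demiclosed. Indeed, by (2) and (3), the mapping $S_\mu x=\mu x\oplus(1-\mu)Tx$ is $\theta(1-\mu)$-generalized demimetric. It suffices to choose $\mu\in(0,1)$ with $\theta(1-\mu)\le2$.

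### 4.2 Convex minimization and feasibility problems

Let $g_1,\dots,g_N$ be proper, convex and lower semicontinuous functions on $X$. Their subdifferentials are monotone and satisfy the range condition, and their zeros are the minimizers of the $g_i$ [25]. Every scheme satisfying the hypothesis of Theorem 4.1 therefore finds the point of $F(T)\cap\bigcap_i\operatorname{argmin}g_i$ nearest to $u$, when this set is nonempty.

Taking $T$ to be the identity and $g_i$ to be the indicator functions of closed convex sets with a common point gives the corresponding result for the convex feasibility problem.

## 5 Conclusion

For θ-systems with $0<\theta_i\le2$, an irredundant scheme with bounded memory converges strongly in all Hadamard spaces exactly when it does so in $\ell^2$. The same equivalence holds for Δ-convergence of such schemes when they are one-step and have no anchor. Within this setting, it is enough to prove the Hilbert space theorem, whatever the coefficients are. For strong convergence, the bound $\theta\le2$ is optimal, and at $\theta=2$ the bound on the memory cannot be relaxed.

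The principle does not cover Hilbert space theorems that require nonexpansiveness. For families, its hypothesis must be checked on all θ-systems, that is, using the demimetric inequality only at common fixed points. We leave open whether bounded memory is needed when all $\theta_i<2$.
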